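\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Multi-Set Sinkhorn: A Counterexample, a Repair,\\
and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix scaling is a convenient way to make a neural network respect linear
constraints. This paper revisits the main theorem of LinSATNet, which says that
the Sinkhorn algorithm for $k$ sets of marginals reaches KL error $\delta$ in
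$\mathcal{O}(k\log(\Delta/\alpha)/\delta)$ steps. The theorem is false as
stated: on a feasible, strictly positive $2\times2$ instance the iterates have
period two. We prove the claimed rate in two corrected forms. It holds i) for
arbitrary non-negative marginals, once one exponent is inserted in the row step;
and ii) for the unchanged algorithm on a class of marginals that includes the
binary ones. Both forms follow from one short argument, which uses a single
cross-entropy potential, $\log x\le x-1$, and Bernoulli's inequality.
\end{abstract}

\section{Introduction}

A layer that enforces constraints by iteration is only useful if the iteration
approaches the feasible region. The LinSAT layer of \citet{wang2023} writes each
positive linear constraint as a set of marginals and applies Sinkhorn steps to
the $k$ sets in turn. Its guarantee is their Theorem~3.2, which bounds the time
needed to reach Kullback--Leibler (KL) error $\delta$ by
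$\mathcal{O}(k\log(\Delta/\alpha)/\delta)$. Here $\Delta$ and $\alpha$ depend
only on the score matrix.

Our goal is a simpler proof of this guarantee. \emph{No proof of the statement
as printed is possible, because the statement is false.} The published argument
uses one potential for each set of marginals and telescopes them as though they
were the same function. A step that lowers one of them can raise another, and
the algorithm can cycle forever.

We use one potential for all sets. The row step has to match that potential,
which requires an exponent of the kind used in generalized iterative scaling
\citep{darroch1972}. For binary marginals the exponent changes nothing.
Table~\ref{tab:compare} shows what holds in each case.
\textbf{This paper contributes the following.}

1) We prove the claimed rate for arbitrary non-negative marginals with the
modified row step (Theorem~\ref{thm:main}). The proof needs no auxiliary lemma
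and no inequality from information theory.

2) The same proof gives the claimed rate for the original algorithm on
\emph{aligned} marginals (Corollary~\ref{cor:aligned}). These include a single
set and any number of binary sets.

3) We refute the unrestricted statement by an exact rational example, and
identify the incorrect step in its proof (Section~\ref{sec:case}).

\begin{table}[t]
\centering
\caption{Status of the $\mathcal{O}(k\log(\Delta/\alpha)/\delta)$ bound on
feasible instances.}
\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Row step & Marginals & Bound & Reference\\
\midrule
original & one set & true & \citet{chakrabarty2021}\\
original & $k$ aligned sets & true & Corollary~\ref{cor:aligned}\\
original & $k$ arbitrary sets & false & Proposition~\ref{prop:cycle}\\
with exponent & $k$ arbitrary sets & true & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

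\section{Related Work}

\textbf{Sinkhorn Algorithm.}
For one set of marginals, \citet{altschuler2017} and \citet{chakrabarty2021}
analyze the iteration of \citet{sinkhorn1967} by showing that a bounded potential
drops by the current KL error. The underlying view of scaling as KL projection
appears in \citet{csiszar1975}. We follow the same plan. \citet{wang2023} adapt
the proof of Chakrabarty and Khanna, which combines two half-step identities, the
non-negativity of a matrix KL divergence, and a reverse Pinsker inequality of
\citet{sason2015}. We treat a whole step at once and use cross-entropy, whose
upper and lower bounds hold entry by entry.

\textbf{Generalized Iterative Scaling.}
Raising a correction ratio to the power of a constraint coefficient is due to
\citet{darroch1972}. Block versions were developed by \citet{censor1987} and
\citet{byrne1996}. The closest work to our repair is that of
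\citet{lindheim2023}, who combine such steps with Sinkhorn steps for optimal
transport under affine constraints. In the variables $w_j\Gamma_{i,j}$, our
Algorithm~\ref{alg:main} belongs to this block-iterative family, and its one-step
estimate is a form of the family's improvement inequality. Deriving such
estimates from $\log x\le x-1$ and convexity is also standard for maximum entropy
models \citep{dellapietra1997,huang2010}. We claim neither idea. What we add is
the choice of the weights $w_j$, which yields exactly the claimed rate and
recovers the original iteration on aligned marginals.

\textbf{Layers for Linear Constraints.}
Later layers replace the Sinkhorn iteration by accelerated gradient descent
\citep{zeng2024} or by Euclidean projection \citep{yang2026}. The latter work
reports larger feasibility violations for LinSAT in experiments. We are not aware
of an earlier counterexample to the multi-set theorem, or of a second proof of
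it.

\section{Methodology}

Sec.~\ref{sec:prelim} fixes the notation and states the published claim.
Sec.~\ref{sec:main} gives the modified algorithm and its analysis.
Sec.~\ref{sec:aligned} returns to the original algorithm.

\subsection{Preliminaries: The Sinkhorn Algorithm for Multi-Set Marginals}
\label{sec:prelim}

The input is a score matrix $\bS\in\mathbb{R}_{\ge0}^{m\times n}$ and, for
$\eta=1,\dots,k$, marginals $\bu_\eta\in\mathbb{R}_{\ge0}^n$ and
$\bv_\eta\in\mathbb{R}_{\ge0}^m$ with a common sum $h_\eta>0$. Let $\alpha$ be
the ratio of the smallest positive entry of $\bS$ to its largest entry, and let
$\Delta$ be the largest number of positive entries in a column. With natural
logarithms, put
\[
 L=\log(\Delta/\alpha),\qquad w_j=\max_\eta u_{\eta,j}.
\]
A column with $w_j=0$ affects no marginal, and deleting it does not increase $L$.
We therefore assume that all $w_j>0$. Throughout, the instance is
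\emph{feasible}: some $\bZ\in[0,1]^{m\times n}$ satisfies
\begin{equation}\label{eq:feasible}
 \sum_i z_{i,j}=1\ \ \forall j,\qquad
 \bZ\bu_\eta=\bv_\eta\ \ \forall\eta,\qquad
 z_{i,j}>0\Rightarrow s_{i,j}>0.
\end{equation}
The first two conditions are Eq.~(6) of \citet{wang2023}. The third is implicit
in their Lemma~3.3, and is automatic in LinSAT, where $\bS$ is an entrywise
exponential.\footnote{It is needed even for $k=1$. With $\bS=\mathbf{I}_2$,
$\bu=(1,1)$ and $\bv=(3/2,1/2)$, every $\bG^{(t)}$ equals $\mathbf{I}_2$.}

The iteration starts from $\Gamma^{(0)}_{i,j}=s_{i,j}/\sum_{i'}s_{i',j}$. At time
$t$ the active set is $\eta=\eta_t=(t\bmod k)+1$, and we write
\begin{equation}\label{eq:rho}
 \bv^{(t)}_\eta=\bG^{(t)}\bu_\eta,\qquad
 \rho_i=v_{\eta,i}/v^{(t)}_{\eta,i}\qquad(\text{with }0/0=1).
\end{equation}
The \emph{original algorithm} \citep[Algorithm~2]{wang2023} updates each column
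with $u_{\eta,j}>0$ by
\begin{equation}\label{eq:original}
 \Gamma^{\prime(t)}_{i,j}=\Gamma^{(t)}_{i,j}\,\rho_i,\qquad
 c_j=\sum_i\Gamma^{\prime(t)}_{i,j},\qquad
 \Gamma^{(t+1)}_{i,j}=\Gamma^{\prime(t)}_{i,j}/c_j.
\end{equation}
Columns with $u_{\eta,j}=0$ are left unchanged, as specified in Appendix~C.1 of
that paper. With $u^{(t)}_{\eta,j}=c_ju_{\eta,j}$, the KL errors of $\bG^{(t)}$
and $\bG^{\prime(t)}$ are, respectively,
\[
 E_t=\KL\Big(\frac{\bv_\eta}{h_\eta}\Big\|\frac{\bv^{(t)}_\eta}{h_\eta}\Big)
    =\frac1{h_\eta}\sum_i v_{\eta,i}\log\rho_i,\qquad
 F_t=\KL\Big(\frac{\bu_\eta}{h_\eta}\Big\|\frac{\bu^{(t)}_\eta}{h_\eta}\Big)
    =-\frac1{h_\eta}\sum_j u_{\eta,j}\log c_j.
\]
Here and below, a logarithmic term with coefficient zero is omitted.

\begin{claim}[{\citealp[Theorem~3.2]{wang2023}}; false in general]
\label{claim}
For every $\delta>0$, the original algorithm has $\min\{E_t,F_t\}\le\delta$ at
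some time $t=\mathcal{O}(kL/\delta)$.
\end{claim}

\subsection{Repairing the Row Step for Arbitrary Marginals}
\label{sec:main}

Algorithm~\ref{alg:main} replaces $\rho_i$ in Eq.~\eqref{eq:original} by
$\rho_i^{u_{\eta,j}/w_j}$, where $x^0=1$ for all $x\ge0$. A column thus receives
the full correction only from the sets that give it the most weight. A step still
costs $\mathcal{O}(mn)$ operations and has no trainable parameter.

\begin{algorithm}[t]
\caption{Multi-Set Sinkhorn with Weighted Exponents}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bS$ and $(\bu_\eta,\bv_\eta)$ for $\eta=1,\dots,k$.
\STATE $w_j=\max_\eta u_{\eta,j}$;\quad
       $\Gamma^{(0)}_{i,j}=s_{i,j}/\sum_{i'}s_{i',j}$;
\FOR{$t=0,1,2,\dots$}
\STATE $\eta=(t\bmod k)+1$;\quad compute $\rho_i$ by Eq.~\eqref{eq:rho};
\STATE $\Gamma^{\prime(t)}_{i,j}=\Gamma^{(t)}_{i,j}\,\rho_i^{u_{\eta,j}/w_j}$;
       \hfill$\triangleright$ the only change
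\STATE $c_j=\sum_i\Gamma^{\prime(t)}_{i,j}$;\quad
       $\Gamma^{(t+1)}_{i,j}=\Gamma^{\prime(t)}_{i,j}/c_j$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

All steps are well defined, because $\bG^{(t)}$ stays positive wherever $\bZ$ is
positive. This holds at $t=0$ by Eq.~\eqref{eq:feasible}. Suppose it holds at
time $t$. Then $v_{\eta,i}>0$ implies $v^{(t)}_{\eta,i}>0$, so every $\rho_i$ is
finite and $\rho_iv^{(t)}_{\eta,i}=v_{\eta,i}$. If $z_{i,j}>0$, then either
$u_{\eta,j}=0$ or $v_{\eta,i}>0$, and in both cases
$\rho_i^{u_{\eta,j}/w_j}>0$. Hence every $c_j$ is positive and the property holds
at time $t+1$.

\begin{theorem}[Rate in KL divergence]\label{thm:main}
On every feasible instance and for every $T$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:budget}
 \sum_{t<T}h_{\eta_t}E_t\le L\sum_{\eta=1}^k h_\eta.
\end{equation}
Moreover, for every $\delta>0$ it has $E_t\le\delta$ at some time
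$t\le2k\log(\Delta/\alpha)/\delta$.
\end{theorem}

\begin{proof}
Consider the weighted cross-entropy
\[
 \Phi_t=-\sum_{i,j}w_jz_{i,j}\log\Gamma^{(t)}_{i,j}.
\]
Entries of $\bG^{(t)}$ are at most $1$, so $\Phi_t\ge0$. Positive entries of
$\bG^{(0)}$ are at least $\alpha/\Delta$, so
$\Phi_0\le L\sum_jw_j\le L\sum_\eta h_\eta$. By the update rule and
Eq.~\eqref{eq:feasible}, with $\eta=\eta_t$,
\begin{equation}\label{eq:drop}
 \Phi_t-\Phi_{t+1}
 =\sum_{i,j}z_{i,j}u_{\eta,j}\log\rho_i-\sum_jw_j\log c_j
 =h_\eta E_t-\sum_jw_j\log c_j.
\end{equation}
The columns of $\bG^{(t)}$ sum to $1$. Applying $\log x\le x-1$, and then
Bernoulli's inequality $x^\theta-1\le\theta(x-1)$ for $x\ge0$ and
$\theta\in[0,1]$, gives
\[
 \sum_jw_j\log c_j
 \le\sum_{i,j}w_j\Gamma^{(t)}_{i,j}\big(\rho_i^{u_{\eta,j}/w_j}-1\big)
 \le\sum_{i,j}\Gamma^{(t)}_{i,j}u_{\eta,j}(\rho_i-1)
 =\sum_i\big(v_{\eta,i}-v^{(t)}_{\eta,i}\big)=0.
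\]
Thus $\Phi_t-\Phi_{t+1}\ge h_\eta E_t$, and summing over $t<T$ proves
Eq.~\eqref{eq:budget}.

If $\delta<L$, take $T=kN$ with $N=\lceil L/\delta\rceil\le2L/\delta$. Each set
is active $N$ times, so Eq.~\eqref{eq:budget} says that a weighted average of
$E_0,\dots,E_{T-1}$ is at most $L/N\le\delta$. One of them is then at most
$\delta$. If $\delta\ge L$, take $t=0$: since $\bZ\le(\Delta/\alpha)\bG^{(0)}$
entrywise, every $\rho_i\le\Delta/\alpha$, and so $E_0\le L$.
\end{proof}

The theorem bounds $E_t$ itself, so the alternative involving $F_t$ in
Claim~\ref{claim} is not needed. The $L_1$ rate claimed in Corollary~3.5 of
\citet{wang2023} follows in the usual way.

\begin{corollary}[Rate in $L_1$ error]\label{cor:l1}
Let $\hat h=\max_\eta h_\eta$ and $\epsilon>0$. At some time
$t\le4\hat h^2kL/\epsilon^2$, Algorithm~\ref{alg:main} has
$\|\bv^{(t)}_\eta-\bv_\eta\|_1\le\epsilon$ for the active set $\eta$.
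\end{corollary}

\begin{proof}
Pinsker's inequality states that
$\|\mathbf{p}-\mathbf{q}\|_1^2\le2\KL(\mathbf{p}\|\mathbf{q})$ for probability
vectors. Hence $\|\bv^{(t)}_\eta-\bv_\eta\|_1^2\le2\hat h^2E_t$. Take
$\delta=\epsilon^2/(2\hat h^2)$ in Theorem~\ref{thm:main}.
\end{proof}

\textbf{Discussion of Joint Satisfaction.}
Like Claim~\ref{claim}, the two rates above concern only the active set.
Eq.~\eqref{eq:budget} also controls all sets together.

\begin{corollary}[All sets at once]\label{cor:all}
\emph{(i)} Algorithm~\ref{alg:main} satisfies $\bG^{(t)}\bu_\eta\to\bv_\eta$ for
every $\eta$. \emph{(ii)} Suppose each set is first rescaled to $h_\eta=1$, and
each step activates a set maximizing $\KL(\bv_\eta\|\bG^{(t)}\bu_\eta)$. Then at
some time $t\le kL/\delta$ all $k$ of these errors are at most $\delta$.
\end{corollary}

\begin{proof}
(i) Since $E_t\ge0$, Eq.~\eqref{eq:budget} gives $E_t\to0$. By Pinsker's
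inequality, $\bv^{(t)}_\eta\to\bv_\eta$ along the times when $\eta$ is active.
Along these times $\rho_i\to1$ if $v_{\eta,i}>0$. If $v_{\eta,i}=0$, then after
the first such time row $i$ vanishes permanently on the support of $\bu_\eta$,
and $\rho_i=1$ at the later ones. Hence $\bG^{(t+1)}-\bG^{(t)}\to0$. Every time
is within $k$ steps of one at which $\eta$ is active, which proves (i).

(ii) The proof of Eq.~\eqref{eq:budget} does not use the order of the sets, so
$\sum_{t<T}E_t\le kL$. Take $T=\lfloor kL/\delta\rfloor+1$. Some $E_t$ with $t<T$
is at most $\delta$, and it is the largest of the $k$ errors at that time.
\end{proof}

\subsection{The Original Algorithm on Aligned Marginals}
\label{sec:aligned}

Call the marginals \emph{aligned} if there are positive numbers $a_\eta$ and
$b_j$ such that
\[
 u_{\eta,j}\in\{0,\ a_\eta b_j\}\qquad\text{for all }\eta,j.
\]
No condition is placed on $\bS$ or $\bv_\eta$ beyond feasibility. A single set is
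always aligned, and so are binary marginals $u_{\eta,j}\in\{0,c\}$.

\begin{corollary}[Rate for the original algorithm]\label{cor:aligned}
On a feasible instance with aligned marginals, the original algorithm has
$E_t\le\delta$ at some time $t\le2k\log(\Delta/\alpha)/\delta$. It also satisfies
the conclusions of Corollaries~\ref{cor:l1} and~\ref{cor:all}(i).
\end{corollary}

\begin{proof}
Dividing $(\bu_\eta,\bv_\eta)$ by $a_\eta$ changes neither the iterates of
Eq.~\eqref{eq:original} nor their KL errors. Afterwards $w_j=b_j$, every exponent
$u_{\eta,j}/w_j$ is $0$ or $1$, and Algorithm~\ref{alg:main} is the original
algorithm. Theorem~\ref{thm:main} and Corollary~\ref{cor:all}(i) now apply. The
$L_1$ bound follows from the KL bound as before.
\end{proof}

In this case Bernoulli's inequality is an equality, so the one-step estimate
rests on $\log x\le x-1$ alone.

\textbf{Constraints with 0/1 Coefficients.}
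The routing, matching and portfolio constraints of \citet{wang2023} all have
coefficients in $\{0,1\}$. When each constraint has its own dummy column, their
marginals are aligned: take $a_\eta=1$, take $b_j=1$ on the variables, and let
$b_j$ be the weight of column $j$ on the dummies. The implementation described in
their Appendix~D also keeps a separate second row for each constraint. That is a
different iteration from their Algorithm~2, and we make no claim about it.

\section{Case Study: Two Equality Constraints on Two Variables}
\label{sec:case}

\subsection{Constraint Formulation}

Consider the positive linear system
\[
 5x_1+10x_2=9,\qquad10x_1+5x_2=6,\qquad\mathbf{x}\in[0,1]^2,
\]
whose only solution is $\mathbf{x}=(1/5,4/5)$. LinSAT stores $\mathbf{x}$ in the
first row of $\bG$. Omitting the dummy column, which has weight zero, its
marginals are
\begin{equation}\label{eq:example}
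 \bu_1=(5,10),\quad\bv_1=(9,6),\qquad\bu_2=(10,5),\quad\bv_2=(6,9).
\end{equation}
Eq.~\eqref{eq:feasible} holds with
\begin{equation}\label{eq:score}
 \bS=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad
 \bZ=\begin{bmatrix}1/5&4/5\\4/5&1/5\end{bmatrix}.
\end{equation}
All data are strictly positive, so no convention about zeros is involved.

\subsection{Exact Iterates}

\begin{proposition}\label{prop:cycle}
On the instance of Eqs.~\eqref{eq:example} and~\eqref{eq:score}, the original
algorithm has period two, and for every $t\ge0$,
\[
 E_t=\frac15\log\frac{6561}{3125}>0.14,\qquad
 F_t=\frac13\log\frac{250}{243}>0.009.
\]
The corresponding $L_1$ errors are $8$ and $2$. Hence Theorem~3.2 and
Corollary~3.5 of \citet{wang2023} are false as stated.
\end{proposition}

\begin{proof}
At $t=0$ we have $\bv_1^{(0)}=(5,10)$, $(\rho_1,\rho_2)=(9/5,3/5)$ and
$(c_1,c_2)=(6/5,9/10)$, with
\[
 \bG^{(0)}=\begin{bmatrix}1/2&1/4\\1/2&3/4\end{bmatrix},\qquad
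 \bG^{\prime(0)}=\begin{bmatrix}9/10&9/20\\3/10&9/20\end{bmatrix},\qquad
 \bG^{(1)}=\begin{bmatrix}3/4&1/2\\1/4&1/2\end{bmatrix}.
\]
Therefore $\bu_1^{(0)}=(6,9)$, and
\[
 E_0=\tfrac35\log\tfrac95+\tfrac25\log\tfrac35,\qquad
 F_0=\tfrac13\log\tfrac56+\tfrac23\log\tfrac{10}9.
\]
This gives the stated errors at $t=0$. Swapping the two rows and also the two
columns exchanges $\bG^{(0)}$ with $\bG^{(1)}$, and exchanges the two sets of
marginals. Step $1$ is therefore the mirror image of step $0$. It has the same
errors and ends at $\bG^{(2)}=\bG^{(0)}$.
\end{proof}

The original algorithm thus alternates between $\mathbf{x}=(1/2,1/4)$ and
$\mathbf{x}=(3/4,1/2)$. Algorithm~\ref{alg:main} uses the exponents $(1/2,1)$ and
$(1,1/2)$ on this instance. By Corollary~\ref{cor:all}(i) and the linear
independence of $\bu_1$ and $\bu_2$, it converges to the solution $(1/5,4/5)$.

\subsection{Discussion}

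\textbf{The Incorrect Step.}
The published proof uses the potentials
$D(\bZ,\bG,\eta)=h_\eta^{-1}\sum_{i,j}z_{i,j}u_{\eta,j}\log(z_{i,j}/\Gamma_{i,j})$.
The second identity in its Lemma~3.4 asserts that
\[
 D(\bZ,\bG^{\prime(t)},\eta_t)-D(\bZ,\bG^{(t+1)},\eta_{t+1})=F_t.
\]
This is correct with $\eta_t$ in both terms, but passing to $\eta_{t+1}$ changes
the column weights. On our instance the lemma would give
$D(\bZ,\bG^{(0)},1)-D(\bZ,\bG^{(2)},1)=2(E_0+F_0)>0$, although
$\bG^{(2)}=\bG^{(0)}$.

\textbf{The Role of Alignment.}
Strictly positive vectors $\bu_1,\dots,\bu_k$ are aligned exactly when they are
proportional. Suppose they are not. Take $m=n$, $\bv_\eta=\bu_\eta$ and
$s_{i,j}=1$, which is feasible with $\bZ=\mathbf{I}_n$. Eq.~\eqref{eq:original}
keeps all columns of $\bG^{(t)}$ equal, so $\bG^{(t)}\bu_\eta/h_\eta$ does not
depend on $\eta$. It cannot approach two different targets $\bv_\eta/h_\eta$.
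Thus, for strictly positive $\bu_\eta$, the original algorithm approaches the
feasible region on every feasible instance if and only if the marginals are
aligned.

\section{Conclusion and Outlook}

The multi-set Sinkhorn theorem of LinSATNet fails in its stated generality. Its
rate holds for the original algorithm on aligned marginals, and for all feasible
marginals after one exponent is added. One potential and two scalar inequalities
prove both statements. We have not studied how the exponent affects training, nor
whether the cyclic order attains the joint rate of Corollary~\ref{cor:all}(ii).

\end{document}
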